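# Exact Error Scaling Laws for Kernel Classification beyond the Gaussian Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the margin-maximizing Support Vector Machine (SVM) on noiseless data under source and capacity conditions. Cui, Loureiro, Krzakala and Zdeborová predicted the decay exponent of its error for Gaussian features. We prove an asymptotically exact learning curve, prefactor included, for features that need be neither Gaussian nor independent. Given the spectrum and the target, the feature distribution enters only through the mass it puts near the decision boundary. If the mass within distance $\delta$ scales as $\delta^\kappa$, the exponent is $\kappa\alpha\bar r/(1+\kappa\alpha\bar r)$, where $\alpha$ is the capacity and $\bar r$ is the source capped at $1/2$. The earlier prediction is the case $\kappa=1$. The result covers all centered log-concave features, independent features, and a quadratic kernel on power-law inputs. For sources below $1/2$ the prefactor requires a central limit condition, which we verify for independent features.

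## I. Introduction and related work

The test error of many learning systems falls as a power of the number of samples $n$ [2]. In kernel regression the exponent is set by the capacity $\alpha$, which describes the spectrum, and the source $r$, which describes the target [3]. For max-margin classification, Cui, Loureiro, Krzakala and Zdeborová [1] obtained the rate

$$n^{-\frac{\alpha\bar r}{1+\alpha\bar r}},\qquad \bar r=\min(r,\tfrac12).\tag{1}$$

Their derivation is heuristic and gives no prefactor. It also replaces the kernel features by a Gaussian vector with the same covariance. This is delicate in classification: errors occur in a thin layer around the decision boundary, and the covariance does not determine what lies in that layer. We give conditions under which (1) survives without the Gaussian design, and we compute what changes.

### Related works

*Kernel ridge regression.* Risk formulas with vanishing relative error are known for non-Gaussian, infinite-dimensional features [4, 5]. Polynomial kernels on power-law inputs are studied in [6]. These works use the closed form of the ridge estimator.

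*Bounds and scaling arguments for SVM.* Classical rates are collected in [7], and a sharp distribution-free margin bound is proved in [8]. Paccolat, Spigler and Wyart [9] study isotropic kernels in fixed dimension through a scaling argument on the band of support vectors. We use the same picture of a band.

*Exact asymptotics and universality.* With Gaussian features and dimension proportional to $n$, the max-margin error is computed in [10, 11]. The closest non-Gaussian result is due to Montanari, Ruan, Saeed and Sohn [12]. In the same proportional regime, they treat random features, and independent sub-Gaussian features with a well-conditioned covariance and a delocalized teacher. Their accuracy is an additive $o(1)$, which does not resolve a vanishing error. Smooth convex risks with dependent features are analyzed in [13].

### Main contribution

Let $\omega_k$ be the $k$-th kernel eigenvalue and $\mathcal A$ the ridge approximation error of the target $f^\star$. We prove in Section III that

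$$\epsilon_g\sim A(\alpha,\bar r,\kappa)\,\frac kn,\qquad\text{where}\quad k\sim n\,\mathbb P\big(f^\star(X)^2\le\mathcal A(\omega_k)\big).$$

Here $\sim$ means that the ratio tends to one, and $A$ is explicit. This improves on (1) in three ways.

- It is a theorem, and it allows dependent, non-Gaussian features.
- It gives the prefactor, and a logarithmic correction at $r=1/2$.
- It gives a family of exponents indexed by $\kappa>0$. A Gaussian design always has $\kappa=1$.

The proof borrows several ideas. Constructing a solution by iteration follows Bolthausen [15] and Bayati and Montanari [16]. Our iteration is modeled on the cavity iteration of Chen and Tang [17]. We analyze it by fluctuation averaging [18] and by Stein's method, which Chatterjee [19] applied to cavity fields. Correcting a near-solution in stages goes back to Kim and Roche [20]; see also Ding and Sun [21].

## II. Setting

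### A. Kernel classification

The data $\mathcal D$ are $n$ independent inputs $X_i\sim\nu$ with labels $y_i=\operatorname{sign}f^\star(X_i)$. The kernel and the target are

$$K(X,X')=\sum_{j\ge1}\omega_jz_j(X)z_j(X'),\qquad f^\star=\langle b,z\rangle,\quad b\in\ell^2\setminus\{0\}.$$

We write $|\cdot|$ for the $\ell^2$ norm. The features are $\psi_j=\sqrt{\omega_j}z_j$ and the teacher is $\theta^\star_j=b_j/\sqrt{\omega_j}$. The main case is the Mercer expansion, where the $z_j$ are orthonormal in $L^2(\nu)$, but we do not require orthonormality. The max-margin estimator is

$$\hat w=\operatorname{argmin}\{|w|:\ y_i\langle w,\psi(X_i)\rangle\ge1\text{ for all }i\le n\}.$$

### B. Source and capacity conditions

Throughout, $\omega_j>0$ is non-increasing and regularly varying with index $-\alpha<-1$. The function

$$\mathcal A(\lambda)=\sum_jb_j^2\,\frac{\lambda}{\lambda+\omega_j}\tag{2}$$

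is regularly varying at $0$ with index $2\bar r\in(0,1]$. Every teacher $\theta^\star\in\ell^2$ qualifies with $\bar r=1/2$, since then $\mathcal A(\lambda)\sim\lambda|\theta^\star|^2$. So does the model of [1],

$$\omega_j=j^{-\alpha},\qquad b_j^2=j^{-1-2\alpha r},\qquad r>0,\tag{3}$$

with $\bar r=\min(r,1/2)$.

### C. Conditions on the features

The next assumptions replace the Gaussian design. We write $\mathbb P_s,\mathbb E_s$ for conditioning on $f^\star=s$.

**Assumption 1 (regular boundary).** Near $0$, $f^\star(X)$ has a density $p(s)\sim p_0|s|^{\kappa-1}$, with $p_0,\kappa>0$. For each $q\ge1$, $\mathbb E|\langle u,z\rangle|^q\le C_q|u|^q$ for all $u$. For some $s_0>0$, uniformly over $|s|\le s_0$ and unit vectors $u\perp b$:

- (a) $\mathbb E_s\langle u,z\rangle-\mathbb E_0\langle u,z\rangle\to0$ as $s\to0$;
- (b) $\mathbb E_s|\langle u,z\rangle|^q\le C_q$ for each $q\ge1$;
- (c) $\sup_a\mathbb P_s(|\langle u,z\rangle-a|\le\eta)\to0$ as $\eta\to0$.

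The number $\kappa$ is a margin exponent in the spirit of [14]. The assumption gives $\mathbb E\langle u,z\rangle^2\asymp|u|^2$, so $\omega_j$ and $\mathcal A$ agree with their Mercer counterparts up to constant factors.

**Assumption 2 (self-averaging).** For every $N>0$, as $D\to\infty$:

- (a) $\mathbb E\big[\,\big||Pz|^2-\operatorname{rank}P\big|\ \big|\ |f^\star|\le\delta\big]=o(D)$, uniformly over $D^{-N}\le\delta\le s_0$ and over orthogonal projections $P$ onto subspaces of the first $D$ coordinates;
- (b) $c_ND\le\sum_{D<j\le2D}z_j^2\le C_ND$ with probability at least $1-D^{-N}$, for some $c_N,C_N>0$.

Part (a) is a boundary version of Yaskov's condition for the Marchenko–Pastur law [22].

The last assumption is used only for the prefactor when $\bar r<1/2$. Let $\varrho_\lambda$ be the unit vector along the ridge residual $(b_j\lambda/(\lambda+\omega_j))_j$.

**Assumption 3 (Gaussian residual).** Take any sequences $\lambda\to0$, $\delta\to0$ and unit vectors $u\perp\varrho_\lambda$. Conditionally on $|f^\star|\le\delta$, the variable $\langle\varrho_\lambda,z\rangle$ is asymptotically standard normal and asymptotically independent of $(f^\star/\delta,\langle u,z\rangle)$.

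### D. Misclassification error

Let $\epsilon(\mathcal D)=\mathbb P(y\langle\hat w,\psi(X)\rangle\le0\mid\mathcal D)$, with $\epsilon(\mathcal D)=1$ if the data are not separable. The misclassification error is $\epsilon_g=\mathbb E\,\epsilon(\mathcal D)$. Its scale is set by

$$k=k_n=\min\big\{j:\ j\ge n\,\mathbb P\big(f^\star(X)^2\le\mathcal A(\omega_j)\big)\big\}.\tag{4}$$

By regular variation, the two sides of this inequality are asymptotically equal at $j=k$, and $k=n^{1/(1+\kappa\alpha\bar r)+o(1)}$.

## III. Max-margin classification

### A. Self-consistent equations

Let $Z$ be standard normal, $\mu(dt)=\kappa t^{\kappa-1}dt$ on $(0,\infty)$, and $c_\alpha=\frac{\pi/\alpha}{\sin(\pi/\alpha)}$. There are three order parameters $\sigma,\tau,h>0$. A test point at rescaled distance $t$ from the boundary will have margin $\sigma t+\tau Z$, and $\omega_k/h$ acts as a regularization. Put

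$$V=c_\alpha h^{1/\alpha-1},\qquad V_2=(1-\tfrac1\alpha)\frac Vh,\qquad\bar\tau^2=(1-2\bar r)\sigma^2h^{-2\bar r},$$

$$\phi^\star(t,g)=\frac{(1-\sigma t-g)_+}{V},\qquad[F]=\int\mathbb EF(t,\tau Z)\,\mu(dt).$$

The equations are

$$h=-[\partial_g\phi^\star],\qquad\tau^2=\bar\tau^2+V_2[\phi^{\star2}],\qquad\sigma h^{1-2\bar r}=[t\phi^\star].\tag{5}$$

To solve them, set $\gamma=1/\tau$, $m_s(\gamma)=\mathbb E(\gamma+Z)_+^s$, and

$$\Delta=\kappa(1-2\bar r)+2-\frac2\alpha\in(0,\kappa+2),\qquad\Omega=\frac{\tau^2m_{\kappa+2}(\gamma)}{(\kappa+1)(\kappa+2)m_\kappa(\gamma)}.$$

After integrating over $t$, the first equation reads $c_\alpha h^{1/\alpha}=(\tau/\sigma)^\kappa m_\kappa(\gamma)$. Given this, $[\phi^{\star2}]=2\Omega h/V$ and $[t\phi^\star]=\kappa\Omega h/\sigma$. The other two equations become $\sigma^2h^{-2\bar r}=\kappa\Omega$ and $\tau^2=\Delta\Omega$. Hence

$$\frac{m_{\kappa+2}(\gamma)}{m_\kappa(\gamma)}=\frac{(\kappa+1)(\kappa+2)}\Delta,\qquad\Big(\frac\tau\sigma\Big)^{1+\kappa\alpha\bar r}=\sqrt{\frac\Delta\kappa}\Big(\frac{c_\alpha}{m_\kappa(\gamma)}\Big)^{\alpha\bar r}.\tag{6}$$

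The ratio $m_{\kappa+2}/m_\kappa$ is the second moment of the density proportional to $a^\kappa e^{\gamma a-a^2/2}$ on $a>0$. It increases strictly from $\kappa+1$ to $\infty$ on $\gamma\ge0$. So (5) has exactly one solution, which we fix from now on. Define

$$A=\int\mathbb P(\sigma t+\tau Z\le0)\,\mu(dt)=m_\kappa(0)\left(\sqrt{\frac\Delta\kappa}\Big(\frac{c_\alpha}{m_\kappa(\gamma)}\Big)^{\alpha\bar r}\right)^{\frac{\kappa}{1+\kappa\alpha\bar r}}.\tag{7}$$

### B. Decay rates for max-margin

**Theorem 1.** *Under Assumptions 1 and 2:*

1. *$\epsilon_g\asymp k/n$.*
2. *If $\bar r=1/2$, or if Assumption 3 holds, then $\frac nk\,\epsilon(\mathcal D)\to A$ in $L^1$. In particular $\epsilon_g\sim Ak/n$.*

For the power laws (3), evaluating the sum (2) gives $\mathcal A(\omega_k)\sim\mathcal L_nk^{-2\alpha\bar r}$, with

$$\mathcal L_n=\begin{cases}\pi/(\alpha\sin2\pi r),&r<1/2,\\ \log n/(1+\kappa\alpha/2),&r=1/2,\\ |\theta^\star|^2,&r>1/2.\end{cases}$$

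Part 2 then reads

$$\boxed{\ \epsilon_g\sim A\left(\frac{2p_0}{\kappa}\,\mathcal L_n^{\kappa/2}\right)^{\frac1{1+\kappa\alpha\bar r}}n^{-\frac{\kappa\alpha\bar r}{1+\kappa\alpha\bar r}}\ }\tag{8}$$

and part 1 gives the same expression up to constant factors.

The proof is in the appendices. Appendix A rescales the problem, and Appendix B bounds the order of the error. Appendices C and D construct an approximate primal–dual pair and show that the SVM is close to it.

### C. Comparison to classical rates

For $\kappa=1$, (8) proves the exponent in (1). It also shows that the pure power law misses a factor $(\log n)^{1/(2+\alpha)}$ at $r=1/2$. For $\kappa\ne1$ the exponent in (1) is incorrect, so source and capacity alone do not determine the rate.

For Gaussian features and $r>1/2$, the bound of [7], as evaluated in [1], has exponent $\min(1/2,\alpha/(3+\alpha))$. The true exponent is $\alpha/(2+\alpha)$. The bound of [8] has leading term $|\hat w|^2\max_i|\psi(X_i)|^2/n$. Appendix B shows that $|\hat w|^2$ is of order $1/\omega_k$. Under (3) that bound is therefore at least of order $k^\alpha/n$, while the error is of order $k/n$.

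## IV. Remarks for non-Gaussian data-sets

**Proposition 2.** *Assumptions 1 and 2 hold with $\kappa=1$ in each of the following cases.*

- *(a) Log-concave features. Every finite marginal of $z$ is centered, isotropic and log-concave.*
- *(b) Independent features. The $z_j$ are independent and centered, with unit variance, uniformly bounded densities, and uniformly bounded moments of each order. At least two $b_j$ are nonzero, and the continuous density of $f^\star$ is positive at $0$. Here Assumption 3 also holds if $\|\varrho_\lambda\|_\infty\to0$, and in particular under (3) with $r<1/2$.*
- *(c) A quadratic kernel. The input is a pair $(X^1,X^2)$ of independent $\mathcal N(0,\operatorname{diag}(j^{-\alpha}))$ vectors, and $K(X,X')=\langle X^1,X'^1\rangle\langle X^2,X'^2\rangle$. The target is $f^\star=g^\top bg'$, where $g,g'$ are the standardized halves of the input and the Hilbert–Schmidt matrix $b$ has rank at least $3$.*

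*In each case, for any $\kappa>0$, the law proportional to $|f^\star|^{\kappa-1}\nu$ satisfies the same assumptions with exponent $\kappa$.*

The proof is in Appendix E.

Case (c) measures the cost of the Gaussian design for a nonlinear kernel. Here $\omega_k\sim(\log k/k)^\alpha$, so every teacher $\theta^\star\in\ell^2$ gives $\epsilon_g\asymp(\log n/n)^{\alpha/(2+\alpha)}$. Moreover $p_0=\mathbb E|bg'|^{-1}/\sqrt{2\pi}$. Applying Theorem 1 also to Gaussian features with the same covariance, we get

$$\frac{\epsilon_g^{\rm kernel}}{\epsilon_g^{\rm Gaussian}}\longrightarrow\big(|b|\;\mathbb E|bg'|^{-1}\big)^{2/(2+\alpha)}>1,$$

where the inequality is Jensen's. The Gaussian design predicts the right rate and underestimates the error by this factor.

## V. Conclusion

For self-averaging features with a regular boundary, the order of the max-margin error is fixed by the spectrum, the approximation error of the target, and the mass near the boundary. The same three quantities fix the prefactor when $\bar r=1/2$, and for rougher targets under Assumption 3. For rough targets without that assumption, we obtain the error only up to constant factors. Label noise and the fixed-dimensional kernels of [9] are not treated.

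## Appendix A: Rescaling near the decision boundary

Throughout, $n$ is large. Constants $c,C$ depend on neither $n$ nor the band width $T$, except that in Appendix C they may depend on $T$. Put

$$\varepsilon=\mathcal A(\omega_k)^{1/2},\quad x=yz,\quad\beta=b/\varepsilon,\quad t=\langle\beta,x\rangle=|f^\star|/\varepsilon,\quad R=\operatorname{diag}(\omega_k/\omega_j),$$

and $\|u\|_R=|R^{1/2}u|$. Call $u$ *feasible* if $\langle u,x_i\rangle\ge1$ for all $i\le n$. The vector $\hat u=(\sqrt{\omega_j}\hat w_j)_j$ is the feasible point of least $R$-norm, and $\|\hat u\|_R^2=\omega_k|\hat w|^2$. Decompose every vector as $u=\sigma_u\beta+u^\perp$ with $u^\perp\perp\beta$, and write $\hat\sigma=\sigma_{\hat u}$.

Let $I_T=\{i:t_i\le T\}$, and let $\mathbb P^T,\mathbb E^T$ refer to the law of $x$ given $t\le T$. Shrink $s_0$ so that $p(s)\asymp|s|^{\kappa-1}$ on $[-s_0,s_0]$. Then

$$\mathbb P(t\le T)\le CT^\kappa k/n\qquad(T>0),\tag{A1}$$

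with a matching lower bound when $T\varepsilon\le s_0$. On bounded intervals, $n/k$ times the law of $t$ converges to $\mu$ in total variation.

For all $T$, the moment bounds of Assumption 1 give

$$\mathbb E^T|\langle u,x\rangle|^q\le C_q|u|^q,\qquad|\mathbb E^T[Fx]|^2\le C\,\mathbb E^T|F|^2,\qquad\mathbb E^T|Bx|^q\le C_q\|B\|_{\rm HS}^q.\tag{A2}$$

The second bound follows from the first by duality, and the third by Minkowski's inequality.

By Assumption 1(a), the contributions of $f^\star=s$ and $f^\star=-s$ to the mean of $x$ cancel to leading order. By 1(c), $\mathbb E^T|\langle v,x\rangle|\ge c|v|$ for $v\perp\beta$. So as $T\varepsilon\to0$,

$$|\mathbb E^T[\chi(t)x]|\le o(1)\|\chi\|_\infty,\qquad\mathbb E^T\langle v,x\rangle_-\ge c_1|v|\quad(v\perp\beta).\tag{A3}$$

If $F$ is continuous and $|F(a)|\le C/(1+a)$, regular variation and Potter's bounds give

$$\frac1k\operatorname{tr}F(R)\to\int_0^\infty F(s^\alpha)\,ds.\tag{A4}$$

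For $H>0$,

$$S_n(H):=\min_u\big(\|u\|_R^2+H|u-\beta|^2\big)=\sum_j\beta_j^2\frac{HR_j}{H+R_j}=H\frac{\mathcal A(\omega_k/H)}{\mathcal A(\omega_k)}\to H^{1-2\bar r}.\tag{A5}$$

The derivatives converge too, by concavity. Also $\sum_{R_j>H}\beta_j^2\le2S_n(H)/H$.

If $\sigma_u>0$, split $\{t>T\}$ into dyadic shells and use (A1) and (A2) with $q=\kappa+1$. This yields

$$\mathbb P(t>T,\ \langle u,x\rangle\le0)\le\frac{Ck}{nT}\Big(\frac{|u^\perp|}{\sigma_u}\Big)^{\kappa+1},\qquad\mathbb P(\langle u,x\rangle\le0)\le\frac{Ck}n\Big(\frac{|u^\perp|}{\sigma_u}\Big)^\kappa.\tag{A6}$$

For the second bound, take $T=|u^\perp|/\sigma_u$ and add (A1).

**Lemma 3.** *Let $\ell$ be 1-Lipschitz, $\rho>0$ and $1\le T\le s_0/\varepsilon$. Let $x_1,\dots,x_m$ be i.i.d. from $\mathbb P^T$, and let $\mathcal U=\{u:T|\sigma_u|\le1,\ |u^\perp|\le1,\ \|u\|_R\le\rho\}$. For $n\ge n_0(\rho)$,*

$$\Big\|\sup_{u\in\mathcal U}\Big|\frac1m\sum_i\ell(\langle u,x_i\rangle)-\mathbb E^T\ell(\langle u,x\rangle)\Big|\,\Big\|_{L^4}\le C\rho^{1/\alpha}\sqrt{k/m}.$$

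*Proof.* By symmetrization and contraction [24, Theorem 4.12], it suffices to bound $m^{-1}\sup_{\mathcal U}|\langle u,S\rangle|$, where $S=\sum_i\pm x_i$ has independent random signs. Let $P$ project on the coordinates with $R_j\le\rho^2$. On $\mathcal U$,

$$|\langle u,S\rangle|\le T^{-1}|\langle P\beta,S\rangle|+|PS|+\rho|R^{-1/2}(1-P)S|.$$

Since $\langle P\beta,x\rangle=t-\langle(1-P)\beta,x\rangle$ and $|(1-P)\beta|\le C_\rho$, the first term has $L^4$ norm at most $C_\rho\sqrt m$. By the Khintchine–Kahane inequality and (A2), the other two have $L^4$ norm at most $C(m\operatorname{tr}\min(1,\rho^2R^{-1}))^{1/2}$. Apply (A4) and use $k\to\infty$. ∎

## Appendix B: The order of the error

### 1. Restoring feasibility

We use Theorem 2.1 of [23], with its parameters $k=N$, $t=\sqrt N$, $\lambda=p=q$ and $\sigma=q/4$. It gives the following. Let $Y_1,\dots,Y_N$ be independent, with $\mathbb E|\langle u,Y_i\rangle|^q\le C_q|u|^q$ for some $q>8$, and let $Y_*=\max_i|Y_i|$. With probability at least $1-CN^{1-q/4}$, the off-diagonal part of their Gram matrix has operator norm at most

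$$C\big(N^{1-q/4}Y_*^2+\sqrt N\,Y_*+N\big).\tag{B1}$$

**Lemma 4.** *Given $\sigma_0,M>0$, there are $C,T_0$ such that the following holds for each fixed $T\ge T_0$. Let $u=\sigma_0\beta+v$ have finite $R$-norm and depend only on the samples in $I_T$. Put $\eta^2=\frac1k\sum_{i\in I_T}(1-\langle u,x_i\rangle)_+^2$. Outside an event of probability $O(1/n)$, if $|v|\le M$ and $\eta^2\le MT^\kappa$, there is a feasible $u+d$ with*

$$\|d\|_R\le C\big(T^{\kappa\alpha/2}\eta+1/T\big).$$

*Proof.* Let $T_l=2^lT$, and let $l^*=O(\log n)$ be the first $l$ with $T_l\varepsilon>s_0/2$. Put $J_l=I_{T_l}$ for $l<l^*$, and let $J_{l^*}$ contain all samples. By (A1), $|J_l|\le N_l:=\lceil CkT_l^\kappa\rceil$ with probability at least $1-e^{-ck}$.

*Interpolation.* Given $J_l$, its points are i.i.d. Pad them to $N_l$ points with independent copies, and keep only the coordinates in $(D,2D]$, where $D=C'N_l$. By Assumption 2(b), all squared norms lie in $[cD,CD]$ with probability at least $1-n^{-2}$. Indeed, the conditioning and the union bound cost a factor at most $Cn^2$, while $D\ge n^c$.

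For large $q$ and a large integer $C'$, (B1) then shows that the Gram matrix is at least $cD/2$, with probability $1-O(n^{-2})$. On this event every system $\langle d,x_i\rangle=\zeta_i$, $i\in J_l$, has a solution supported on the block. The least-norm one satisfies

$$|d|^2\le\frac{C|\zeta|^2}{kT_l^\kappa},\qquad\|d\|_R^2\le R_{2D}|d|^2\le CT_l^{\kappa(\alpha+1)}|d|^2.\tag{B2}$$

*Successive corrections.* Start from $u_0=u$. Let $d_l$ be the least-norm block solution for $\zeta_i=(1-\langle u_l,x_i\rangle)_+$, $i\in J_l$, or zero if there is none. Put $u_{l+1}=u_l+d_l$ and $v_l=u_l-\sigma_0\beta$. On the events above, $u_{l+1}$ satisfies every constraint in $J_l$. By (B2), $|d_0|\le C\sqrt M$ and $\|d_0\|_R\le CT^{\kappa\alpha/2}\eta$.

Let $l\ge1$, and condition on all the index sets. Then $v_l$ is independent of the points in $J_l\setminus J_{l-1}$. These are i.i.d. with bounded marginal moments: use Assumption 1(b) for $l<l^*$, and note that the last shell has probability bounded below. By Rosenthal's inequality, for fixed $q$ and with probability $1-O(n^{-2})$,

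$$\sum_{i\in J_l\setminus J_{l-1}}|\langle v_l,x_i\rangle|^{2q}\le CN_l|v_l|^{2q}.$$

Only these points can have $\zeta_i>0$. If $\sigma_0T\ge2$, they satisfy

$$\zeta_i\le\big(|\langle v_l,x_i\rangle|-\sigma_0T_l/4\big)_+\le C|\langle v_l,x_i\rangle|^qT_l^{1-q}.$$

With $q=2+\kappa(\alpha+1)/2$, (B2) gives $|d_l|+\|d_l\|_R\le C|v_l|^q/T_l$. For large $T_0$, induction gives $|v_l|\le M+C\sqrt M+1$ for all $l$. Take $d=\sum_{l\le l^*}d_l$. ∎

### 2. Upper and lower bounds

**Lemma 5.** *With probability $1-O(1/n)$ the data are separable and $\|\hat u\|_R\le C$. For some $s_1>0$, uniformly over $1\le T\le s_1/\varepsilon$,*

$$\mathbb P\big(\max(1,|\hat u^\perp|)>CT\hat\sigma\big)\le CT^{-2\kappa}+O(1/n).$$

*Proof.* The vector $u=(R+1)^{-1}\beta=\beta+v$ has $\|u\|_R^2+|v|^2=S_n(1)=1$. For fixed $T$, Rosenthal's inequality gives $\eta^2\le\frac1k\sum_{I_T}(1+|\langle v,x_i\rangle|)^2\le CT^\kappa$ with probability $1-O(1/n)$. Lemma 4 proves the first claim.

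Let $\Lambda=\max(1,T|\hat\sigma|,|\hat u^\perp|)$, so that $\hat u/\Lambda\in\mathcal U$ with $\rho=C$. We have $|I_T|\ge ckT^\kappa$ with probability at least $1-e^{-ck}$. Fix a small $\delta>0$ and apply Lemma 3 to $\ell(a)=a_-$ and $\ell(a)=a$. Both deviations are at most $\delta$ outside an event of the stated probability. For small $s_1$, feasibility and (A3) give

$$\delta\Lambda\ge\mathbb E^T\langle\hat u,x\rangle_-\ge c_1|\hat u^\perp|-T\hat\sigma_+,$$

$$1-\delta\Lambda\le\mathbb E^T\langle\hat u,x\rangle\le T\hat\sigma_+-cT\hat\sigma_-+\delta\Lambda.$$

Adding them yields $c'\Lambda\le3T\hat\sigma_++3\delta\Lambda$, with $c'$ independent of $\delta$. Take $\delta=c'/6$. ∎

Let $\mathcal E_n=\frac nk\epsilon(\mathcal D)\le n/k$. Lemma 5 and (A6) give $\mathbb P(\mathcal E_n>a)\le Ca^{-2}+O(1/n)$ for $1\le a\le cn/k$. By monotonicity this extends to all $a\ge1$. Therefore

$$\mathbb E[\mathcal E_n;\ \mathcal E_n>a]\le C/a+O(1/k).\tag{B3}$$

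This proves the upper bound in part 1 of Theorem 1, and the uniform integrability of $\mathcal E_n$.

By Lemma 5, the variables $\|\hat u\|_R$, $1/\hat\sigma_+$ and $|\hat u^\perp|/\hat\sigma_+$ are bounded in probability. By (A5),

$$\|\hat u\|_R^2+H|\hat u^\perp|^2\ge\hat\sigma^2S_n(H).$$

Taking $H$ small shows that $\|\hat u\|_R$ is also bounded away from zero in probability, as used in Section III C.

If $\bar r<1/2$, taking $H$ large shows that $|\hat u^\perp|\ge c\hat\sigma>0$ with probability at least $1/2$. By (A2), (A3) and the Paley–Zygmund inequality,

$$\mathbb P^T\big(\langle\hat u^\perp,x\rangle\le-c_1|\hat u^\perp|/2\big)\ge c.$$

For a small fixed $T$ these test points are misclassified, so $\epsilon_g\ge ck/n$. If $\bar r=1/2$, the lower bound follows from part 2.

It remains to prove that $\mathcal E_n\to A$ in probability under the hypotheses of part 2, which we now assume.

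## Appendix C: The cavity iteration

### 1. Definition

Fix a large $T$. Let $x_1,\dots,x_m$ and a test point $x$ be i.i.d. from $\mathbb P^T$, where $m/k\to T^\kappa$. We write $\mathbb E_i$ and $\mathbb E_x$ for integration over one of these points.

*Truncation.* Since $T\varepsilon\ge k^{-N}$ for some $N$, the bound in Assumption 2(a) is at most $\eta_nD$ for all $D\ge k$, with $\eta_n\to0$. A positive semidefinite $D\times D$ matrix with $\|B\|_{\rm HS}\le1$ can be written $B=\int_0^1P_s\,ds$, where $P_s$ is a projection of rank at most $s^{-2}$. Thus

$$\mathbb E^T|\langle x,Bx\rangle-\operatorname{tr}B|\le\int_0^1\min(\eta_nD,Cs^{-2})\,ds\le C\sqrt{\eta_nD}.$$

Choose $D$ with $D/k\to\infty$ and $\eta_nD/k\to0$. After symmetrizing and splitting into positive and negative parts, every $D\times D$ matrix satisfies

$$\mathbb E^T|\langle x,Bx\rangle-\operatorname{tr}B|\le o(\sqrt k)\,\|B\|_{\rm HS}.\tag{C1}$$

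Let $\Pi$ project on the first $D$ coordinates. Put $Q=\Pi(R+h)^{-1}$ and $\bar v=-\sigma RQ\beta$. By (A4) and (A5),

$$\tfrac1k\operatorname{tr}Q\to V,\quad\tfrac1k\operatorname{tr}Q^2\to V_2,\quad|\bar v|\to\bar\tau,\quad|(1-\Pi)\beta|\to0,\quad\tfrac1k\operatorname{tr}(1-\Pi)R^{-1}\to0.\tag{C2}$$

For continuous $\chi$, real $\lambda$ and $Y=\chi(t)e^{\mathrm i\lambda\langle\bar v,x\rangle}$, we have

$$\mathbb E_xY\to e^{-\lambda^2\bar\tau^2/2}\,T^{-\kappa}\!\int_0^T\!\chi\,d\mu,\qquad\big|\mathbb E_x[Yx]-\mathrm i\lambda\,\mathbb E_x[Y]\,\bar v\big|\to0.\tag{C3}$$

Indeed, if $\bar r=1/2$ then $\bar v\to0$, and (A2) and (A3) suffice. Otherwise $|\bar v+\bar\tau\varrho|\to0$ for $\varrho=\varrho_{\omega_k/h}$. The first limit, and the component of the second along $\varrho$, follow from the Gaussian limit in Assumption 3. For any sequence of unit vectors $u\perp\varrho$, asymptotic independence and (A2) give

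$$\mathbb E_x[Y\langle u,x\rangle]=e^{-\lambda^2\bar\tau^2/2}\,\mathbb E_x[\chi(t)\langle u,x\rangle]+o(1),$$

which tends to zero by (A3).

*Smoothing.* Choose $\phi\ge0$ that vanishes for $t>T$, is continuous and bounded on $[0,T]\times\mathbb R$, has bounded $g$-derivatives of all orders, and satisfies

$$[\phi^2]=[\phi^{\star2}],\qquad[(\phi-\phi^\star)^2]+[(\partial_g\phi-\partial_g\phi^\star)^2]\le e^{-2T}.\tag{C4}$$

To obtain it, cap $\phi^\star$, mollify in $g$, cut at $t=T$ and rescale. The region $t>T$ contributes only $O(e^{-cT^2})$. Let $\phi_0$ be the constant $([\phi^{\star2}]/T^\kappa)^{1/2}$, and let $\phi_l=\phi$ for $l\ge1$.

*Recursion.* A subscript $(I)$ means that a quantity is computed without the samples in $I$. Starting from $v^0=\bar v$, define, simultaneously for all subsets of the samples,

$$g_i^l=\langle v^l_{(i)},x_i\rangle,\quad a_i^l=\phi_l(t_i,g_i^l),\quad\xi_i^l=(1-\mathbb E_i)[a_i^l\,\Pi x_i],\quad v^{l+1}=\bar v+\frac1k\sum_iQ\xi_i^l.\tag{C5}$$

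Let $(G^l)_{l\ge1}$ be the centered Gaussian process with

$$\mathbb EG^{l+1}G^{l'+1}=\bar\tau^2+V_2\int_0^T\mathbb E\,\phi_l(t,G^l)\phi_{l'}(t,G^{l'})\,\mu(dt),\qquad l,l'\ge0.$$

No $G^0$ is needed, since $\phi_0$ is constant. By (5) and (C4), every $G^l$ has variance $\tau^2$.

The map taking $\mathbb EG^lG^{l+1}$ to $\mathbb EG^{l+1}G^{l+2}$ fixes $\tau^2$. By Gaussian integration by parts, its Lipschitz constant is at most $V_2[(\partial_g\phi)^2]$. Since $V_2[(\partial_g\phi^\star)^2]=V_2h/V=1-1/\alpha$, it is a contraction for large $T$. Hence

$$\mathbb E(G^{l+1}-G^l)^2\to0\qquad(l\to\infty).\tag{C6}$$

### 2. Deleting samples

Consider arrays $F=(F_{(I)})_I$ of Hilbert-space-valued variables, where $F_{(I)}$ does not involve the samples in $I$. An index carried by $F$, such as $i$ in $a_i^l$, is never deleted, and neither is the test point. In a sum over samples, deletion also removes the corresponding terms.

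Put $\nabla_jF=F-F_{(j)}$ and $\nabla_J=\prod_{j\in J}\nabla_j$. Write $F=\mathcal O(\rho)$ if

$$\|\nabla_JF_{(I)}\|_{L^q}\le C_{q,|I|,|J|}\,\rho\,k^{-|J|/2}$$

for all $q$ and all disjoint $I,J$. In particular $F=\mathcal O(\rho)$ implies $\nabla_iF=\mathcal O(\rho/\sqrt k)$.

**Lemma 6.**

1. *Orders multiply under products, inner products and tensor products.*
2. *If $F=\mathcal O(1)$ is real and $\varphi$ is bounded with bounded derivatives of all orders, then $\varphi(F)=\mathcal O(1)$. The function $\varphi$ may depend on a sample that is never deleted.*
3. *If $w=\mathcal O(\rho)$ does not involve sample $i$, then $\langle w,x_i\rangle=\mathcal O(\rho)$. If $F_i=\mathcal O(\rho)$ is scalar, then $\mathbb E_i[F_ix_i]=\mathcal O(\rho)$.*
4. *If $F_i=\mathcal O(\rho)$ uniformly in $i$, and $\mathbb E_iF_{i,(I)}=0$ for all $I$, then $\sum_iF_i=\mathcal O(\rho\sqrt k)$.*

*Proof.* For 1, iterate $\nabla_j(FF')=(\nabla_jF)F'_{(j)}+F\nabla_jF'$ and use Hölder's inequality.

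For 2, let $F(s)=\sum_{J'\subset J}\prod_{j\in J'}(-s_j)\nabla_{J'}F$ on $[0,1]^J$. Its values at the corners are the $F_{(J')}$. So $\nabla_J\varphi(F)=\pm\int\partial_J\varphi(F(s))\,ds$, and the chain rule and Hölder's inequality apply.

Part 3 follows from (A2), because $\mathbb E_i$ commutes with deletions.

For 4, first bound $\mathbb E|\sum_iF_i|^{2q}$ for integer $q$ by expanding over $2q$-tuples of indices. Let $U$ be the set of indices occurring exactly once in a tuple. Write each factor as

$$F_i=\sum_{J\subset U\setminus\{i\}}\nabla_JF_{i,(U\setminus(J\cup\{i\}))}.$$

If some $j\in U$ lies in none of the chosen sets $J$, only one factor involves sample $j$, and the term has mean zero. Every other term has mean at most $C\rho^{2q}k^{-|U|/2}$ in absolute value. There are at most $Ck^{q+|U|/2}$ tuples with a given $|U|$. Hence $\|\sum_iF_i\|_{L^{2q}}\le C\rho\sqrt k$. Finally,

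$$\nabla_J\sum_iF_i=\sum_{i\notin J}\nabla_JF_i+\sum_{i\in J}\nabla_{J\setminus\{i\}}F_i.$$

Apply the moment bound to the first sum and the triangle inequality to the second. The same argument works after deleting $I$. ∎

We have $Qx_i=\mathcal O(\sqrt k)$ by (A2). Induction with Lemma 6 then gives, for fixed $l$,

$$v^l,\ g_i^l,\ a_i^l=\mathcal O(1),\qquad Q\xi_i^l=\mathcal O(\sqrt k).$$

For $B\in\{\Pi,Q\}$, the recursion gives

$$\langle Bx_i,\nabla_iv^{l+1}\rangle=\frac1k\langle Bx_i,Q\xi_i^l\rangle+\frac1k\sum_{j\ne i}(1-\mathbb E_j)\big[(\nabla_ia_j^l)\langle QBx_i,x_j\rangle\big].$$

Each bracket is $\mathcal O(k^{-1/2})\mathcal O(k^{1/2})$, so the last term is $\mathcal O(k^{-1/2})$ by part 4. The first term is $a_i^l\langle x_i,BQx_i\rangle/k+\mathcal O(1/k)$. By (C1) and the moment bounds,

$$\langle x_i,\nabla_iv^{l+1}\rangle=Va_i^l+o(1),\qquad\langle Qx_i,\nabla_iv^{l+1}\rangle=V_2a_i^l+o(1)\quad\text{in every }L^q.\tag{C7}$$

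### 3. Gaussian limit

Put $\Phi(v)=\mathbb E_x[\phi(t,\langle v,x\rangle)\Pi x]$ and $\tilde v^l=v^l-\bar v$.

**Lemma 7.** *Fix $L$.*

1. *Given the samples, the law of $(t,\langle v^1,x\rangle,\dots,\langle v^L,x\rangle)$ converges weakly, in probability, to that of $(t,G^1,\dots,G^L)$. In the limit, $t$ has law $T^{-\kappa}\mu|_{[0,T]}$ and is independent of $G$. Also $\mathbb E\langle\tilde v^l,\tilde v^{l'}\rangle\to\mathbb EG^lG^{l'}-\bar\tau^2$ for $1\le l,l'\le L$.*
2. *If $L\ge1$, then $\mathbb E\big|\Phi(v^L)-T^{-\kappa}[\partial_g\phi]\,v^L\big|^2\to0$.*

*Proof.* Part 1 is clear for $L=0$. Assume it for $L$. Fix real $c_0,\dots,c_L$ and put

$$a_i=\sum_lc_la_i^l,\qquad\xi_i=\sum_lc_l\xi_i^l,\qquad\tilde v=\frac1k\sum_iQ\xi_i,\qquad U=\langle\tilde v,x\rangle.$$

Let $s^2=V_2\int_0^T\mathbb E\big(\sum_lc_l\phi_l(t,G^l)\big)^2d\mu$.

*Integration by parts.* For bounded $Y=Y(x)$ and a scalar array $W=\mathcal O(1)$, define

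$$\Theta(\lambda)=\mathbb E[Ye^{\mathrm i\lambda U}W],\qquad\Gamma(W)=\frac1k\sum_i\langle Q\xi_i,x\rangle\nabla_iW.$$

Since $\mathbb E_i\xi_i=0$,

$$\Theta'(\lambda)=\frac{\mathrm i}k\sum_i\mathbb E\big[Y\langle Q\xi_i,x\rangle\nabla_i(e^{\mathrm i\lambda U}W)\big].$$

By Taylor's formula, $\nabla_i(e^{\mathrm i\lambda U}W)=e^{\mathrm i\lambda U}(\mathrm i\lambda W\nabla_iU+\nabla_iW)$ up to $O(1/k)$ in $L^2$. As $\langle Q\xi_i,x\rangle=\mathcal O(\sqrt k)$, we get, locally uniformly in $\lambda$,

$$\Theta'(\lambda)=\mathbb E\big[Ye^{\mathrm i\lambda U}\big(-\lambda W\Gamma(U)+\mathrm i\Gamma(W)\big)\big]+O(k^{-1/2}).\tag{C8}$$

*Evaluating $\Gamma$.* Let $w=\mathcal O(1)$ be an array not involving $x$, and put $B_w=\frac1k\sum_iQ\xi_i\otimes\nabla_iw$. Each summand is $\mathcal O(1)$ in Hilbert–Schmidt norm. Its $\mathbb E_i$-mean is $\mathcal O(k^{-1/2})$: apply the second bound in (A2) to each coordinate of $\nabla_iw$, using that $a_i$ is bounded. Part 4 of Lemma 6 then gives $B_w=\mathcal O(k^{-1/2})$. There are two consequences.

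- If $W$ does not involve $x$, then $\Gamma(W)=\langle B_W,x\rangle\to0$ in $L^2$.
- If $w$ takes values in $\mathbb R^D$, then $\Gamma(\langle w,x\rangle)=\langle x,B_wx\rangle=\operatorname{tr}B_w+o(1)$ in $L^1$, by (C1). Both sides have bounded moments of all orders, so this also holds in $L^2$.

Moreover $\mathbb E\operatorname{tr}B_w=\mathbb E\langle\tilde v,w\rangle$, because $\mathbb E\langle Q\xi_i,w_{(i)}\rangle=0$.

By (C7) and part 4 of Lemma 6,

$$\operatorname{tr}B_{\tilde v}=\frac{V_2}k\sum_ia_i^2+o(1)=\frac{V_2}k\sum_i\mathbb E_ia_i^2+o(1)\to s^2\quad\text{in }L^2.$$

The last step uses the induction hypothesis for $m-1$ samples. Thus $\Gamma(U)\to s^2$ in $L^2$ and $\mathbb E|\tilde v|^2\to s^2$.

*Proof of part 1.* If $W$ does not involve $x$, (C8) reads $\Theta'=-\lambda s^2\Theta+o(1)$. So

$$\Theta(1)=e^{-s^2/2}\,\mathbb E[Y]\,\mathbb E[W]+o(1).$$

Use this with $W=1$, and with $W$ the complex conjugate of $\mathbb E_x[Ye^{\mathrm iU}]$. It follows that

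$$\mathbb E_x[Ye^{\mathrm iU}]-e^{-s^2/2}\,\mathbb E[Y]\to0\quad\text{in }L^2.\tag{C9}$$

Together with (C3), this gives convergence of the conditional characteristic functions at step $L+1$. The covariance statement follows from $\mathbb E|\tilde v|^2\to s^2$ by polarization.

*Proof of part 2.* Take $\tilde v=\tilde v^L$, so that $s^2=\tau^2-\bar\tau^2$. Take $W=\langle w,x\rangle$ with $w=\mathcal O(1)$ in $\mathbb R^D$. By (C8), and (C9) applied to $\lambda U$,

$$\Theta'(\lambda)=-\lambda s^2\Theta(\lambda)+\mathrm ie^{-\lambda^2s^2/2}\,\mathbb E[Y]\,\mathbb E\langle\tilde v,w\rangle+o(1),$$

with an error that is locally bounded in $\lambda$. Integrating,

$$\Theta(\lambda)=e^{-\lambda^2s^2/2}\big(\Theta(0)+\mathrm i\lambda\,\mathbb E[Y]\,\mathbb E\langle\tilde v,w\rangle\big)+o(1).$$

Choose $Y=\chi(t)e^{\mathrm i\lambda_0\langle\bar v,x\rangle}$, compute $\Theta(0)$ by (C3), and set $\lambda=\lambda_0$. For $F(t,g)=\chi(t)e^{\mathrm i\lambda_0g}$ this gives

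$$\mathbb E\big[F(t,\langle v^L,x\rangle)\langle w,x\rangle\big]=\tau^{-2}\,\mathbb E[G^LF(t,G^L)]\;\mathbb E\langle v^L,w\rangle+o(1).$$

Such functions span a dense subspace of $L^2$ of the limit law. By Cauchy–Schwarz and part 1, the identity extends to $F=\phi$. For this $F$ the coefficient equals $T^{-\kappa}[\partial_g\phi]$. Finally take $w=\Phi(v^L)-T^{-\kappa}[\partial_g\phi]v^L$, which is $\mathcal O(1)$ by Lemma 6. ∎

## Appendix D: The prefactor

Write $o_*$ for any variable $\zeta_{n,T}$ such that $\lim_{T\to\infty}\limsup_n\mathbb P(|\zeta_{n,T}|>\eta)=0$ for all $\eta>0$.

Run (C5) on the samples in $I_T$. Given $I_T$ they are i.i.d. from $\mathbb P^T$, and $|I_T|/k\to T^\kappa$ in probability, so Appendix C applies. By (C6), choose $L=L(T)\ge1$ with $\mathbb E(G^{L+1}-G^L)^2\le e^{-2T}$. The candidate primal and dual variables are

$$u=\sigma\Pi\beta+v^{L+1},\qquad a_i=a_i^L\ge0.$$

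Sums run over $I_T$ unless stated otherwise.

**Step 1: feasibility and complementary slackness.** By (C2) and (C7), $\langle u,x_i\rangle=\sigma t_i+g_i^{L+1}+Va_i+o(1)$ in $L^2$. Since $\sigma t+g+V\phi^\star(t,g)=\max(1,\sigma t+g)$,

$$\zeta_i:=\langle u,x_i\rangle-\max(1,\sigma t_i+g_i^L)=g_i^{L+1}-g_i^L+V(\phi-\phi^\star)(t_i,g_i^L)+o(1).$$

Lemma 7, the moment bounds and (C4) give $\limsup_n\mathbb E\frac1k\sum_i\zeta_i^2\le CT^\kappa e^{-2T}$. They also give $\limsup_n\mathbb E|u-\sigma\beta|^2\le2\tau^2$. Since $(1-\langle u,x_i\rangle)_+\le|\zeta_i|$, Lemma 4, with $M$ arbitrarily large, yields $\|\hat u\|_R\le\|u\|_R+o_*$. As $\|\hat u\|_R\le C$ with probability tending to one,

$$\|\hat u\|_R^2-\|u\|_R^2\le o_*.\tag{D1}$$

Next, $|\langle u,x_i\rangle-1|\le|\zeta_i|+(\sigma t_i+g_i^L-1)_+$. We have $\mathbb E\frac1k\sum_ia_i^2\to[\phi^{\star2}]$, and $\phi^\star(t,g)(\sigma t+g-1)_+=0$ identically. So Cauchy–Schwarz, Lemma 7 and (C4) give

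$$\frac1k\sum_ia_i|\langle u,x_i\rangle-1|=o_*.\tag{D2}$$

**Step 2: stationarity.** The recursion gives $Ru+hv^{L+1}=\frac1k\sum_i\xi_i^L$. Therefore

$$\frac1k\sum_ia_ix_i=Ru+e+e',\qquad e=\frac1k\sum_i\Phi(v^L_{(i)})+hv^{L+1},\qquad e'=\frac1k\sum_ia_i(1-\Pi)x_i.$$

By Lemma 7,

$$e=h(v^{L+1}-v^L)+([\partial_g\phi]+h)v^L+o(1).$$

By (5) and (C4), $[\partial_g\phi]\to-h$ as $T\to\infty$. With the covariances in Lemma 7, this gives $|e|=o_*$.

Split the summands of $R^{-1/2}e'$ into their $\mathbb E_i$-means and centered parts. The means contribute $O(R_D^{-1/2})=o(1)$. The centered parts contribute $o(1)$ by (C2) and part 4 of Lemma 6. Thus $|R^{-1/2}e'|=o_*$.

Since $|\beta|\to\infty$, the direction $\beta$ needs its own estimate. From $u=\sigma hQ\beta+\tilde v^{L+1}$,

$$\langle e,\beta\rangle=\frac1k\sum_ia_i\langle\Pi\beta,x_i\rangle-\sigma h\langle RQ\beta,\beta\rangle+\frac1{\sigma k}\sum_i\langle\bar v,\xi_i^L\rangle.$$

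The last term is $\mathcal O(k^{-1/2})$. The first tends to $[t\phi]$ by (C2), part 4 of Lemma 6, and Lemma 7. By (A5), $\sigma h\langle RQ\beta,\beta\rangle\to\sigma h^{1-2\bar r}$. The third equation in (5) therefore gives $\langle e,\beta\rangle=o_*$.

With $\mathcal N(d)=\max(|\sigma_d|,|d^\perp|)$, we conclude that, simultaneously for all $d$ of finite $R$-norm,

$$\Big|\langle Ru,d\rangle-\frac1k\sum_ia_i\langle d,x_i\rangle\Big|\le o_*\big(\mathcal N(d)+\|d\|_R\big).\tag{D3}$$

**Step 3: the support vectors control the leading coordinates.** The $R$-norm is weak on coordinates $j\ll k$, so we also use $\mathcal S(d)=\frac1k\sum_ia_i|\langle d,x_i\rangle|$.

Fix a small $\delta>0$. For $\eta$ small enough, every $d$ with $\mathcal N(d)=1$ satisfies

$$\mathbb P^1(|\langle d,x\rangle|\le2\eta)\le\delta.$$

If $|d^\perp|\ge\sqrt\eta$, this follows from Assumption 1(c) by conditioning on $f^\star$. Otherwise $|\sigma_d|=1$, and the event forces $t\le2\eta+\eta^{1/4}$ or $|\langle d^\perp,x\rangle|\ge\eta^{1/4}$. Both are unlikely, by (A1) and (A2).

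Apply Lemma 3 on the band $t\le1$ to a $1/\eta$-Lipschitz function lying between $\mathbf 1_{[-\eta,\eta]}$ and $\mathbf 1_{[-2\eta,2\eta]}$. For small $\rho$, the following has probability at least $1-\delta-o(1)$: for every $d$ with $\mathcal N(d)=1$ and $\|d\|_R\le\rho$, at most $3\delta k$ indices in $I_1$ have $|\langle d,x_i\rangle|\le\eta$.

By Lemmas 6 and 7 and (C4), with probability tending to one,

$$\frac1k\sum_{i\in I_1}a_i\ge c_2,\qquad\frac1k\sum_ia_i^2\le C_2,$$

with constants independent of the large $T$. Each $d$ as above thus has $\mathcal S(d)\ge\eta(c_2-\sqrt{3\delta C_2})\ge\eta c_2/2$. By homogeneity, with probability at least $1-\delta-o(1)$,

$$\mathcal N(d)\le C_\delta\big(\|d\|_R+\mathcal S(d)\big)\quad\text{for all }d,\tag{D4}$$

where $C_\delta$ does not depend on $T$.

**Step 4: comparison with the SVM.** Let $d=\hat u-u$. Feasibility of $\hat u$ gives

$$\langle d,x_i\rangle\ge|\langle d,x_i\rangle|-2|\langle u,x_i\rangle-1|.$$

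Insert this and (D1)–(D3) into $\frac12\|\hat u\|_R^2-\frac12\|u\|_R^2=\frac12\|d\|_R^2+\langle Ru,d\rangle$. The result is

$$\tfrac12\|d\|_R^2+\mathcal S(d)\le o_*\big(1+\mathcal N(d)+\|d\|_R\big).$$

By (D4), and since $\delta$ is arbitrary, $\|d\|_R$, $\mathcal S(d)$ and $\mathcal N(d)$ are all $o_*$.

Fix $T'$ and take $T\ge T'$. Under $\mathbb P^{T'}$, the $L^2$ norm of $\langle d,x\rangle$ is at most $(T'+C)\mathcal N(d)=o_*$. By Lemma 7 and (C2), the conditional law of $\langle u,x\rangle$ converges to that of $\sigma t+\tau Z$. Since $\hat u$ does not depend on $T$, letting $T\to\infty$ gives the same limit for $\langle\hat u,x\rangle$. This limit has no atom, so

$$\frac nk\,\mathbb P\big(t\le T',\ \langle\hat u,x\rangle\le0\mid\mathcal D\big)\to\int_0^{T'}\mathbb P(\sigma t+\tau Z\le0)\,\mu(dt)$$

in probability. By (A6) and Lemma 5, the contribution of $t>T'$ is at most $1/T'$ times a variable bounded in probability. Letting $T'\to\infty$ gives $\mathcal E_n\to A$ in probability. By (B3) the convergence holds in $L^1$. This completes the proof of Theorem 1. ∎

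## Appendix E: Details on the examples

### 1. Log-concave features

Normalize $|b|=1$. For a unit $u\perp b$, the pair $(f^\star,\langle u,z\rangle)$ has an isotropic log-concave density $\pi(s,a)$ on $\mathbb R^2$. Such densities are bounded, and bounded below on the centered disc of radius $1/9$, by universal constants [25, Theorem 5.14]. Log-concavity and unit mass then give $\pi(s,a)\le Ce^{-c(|s|+|a|)}$. This proves the moment bounds and 1(c).

By Prékopa's theorem, the functions $\int\pi\,da$ and $\int a_\pm\pi\,da$ are log-concave in $s$. They are uniformly bounded above and below near $0$, hence uniformly Lipschitz on a smaller interval. This gives $\kappa=1$ and 1(a).

By [26], an isotropic log-concave vector $Y\in\mathbb R^d$ satisfies

$$\mathbb P\big(\big||Y|-\sqrt d\big|\ge a\sqrt d\big)\le Ce^{-c\sqrt d\min(a,a^3)}.$$

This gives 2(b), and $\||Pz|^2-\operatorname{rank}P\|_{L^q}\le C_qD^{5/6}$. By Hölder's inequality, the conditional expectation in 2(a) is at most $C_qD^{5/6+N/q}$. Take $q>6N$.

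### 2. Independent features

Write $1$ for an index with $b_1\ne0$, and let $p_1$ be the density of $z_1$. Let $z'$ be $z$ with that coordinate set to zero, and put $\Xi=\langle b,z'\rangle$, which has a bounded density. Under $\mathbb P_s$, the law of $z'$ has density

$$\frac{p_1((s-\Xi)/b_1)}{|b_1|\,p(s)}$$

with respect to its unconditional law. For small $s$ this density is bounded. It is continuous in $s$ in $L^2$, by continuity of translations. Moreover,

$$\langle u,z\rangle=u_1s/b_1+\langle u',z'\rangle,\qquad u'=u-u_1b/b_1,$$

where $|u'|\le C|u|$, and $|u'|\ge|u|$ if $u\perp b$.

Now 1(a) follows from the $L^2$ continuity, and the moment bounds from the Marcinkiewicz–Zygmund inequality. For 1(c), the concentration function of $\langle u',z'\rangle$ at scale $\eta$ is at most $C\eta/\|u'\|_\infty$, by the density bound. It is also at most $C(\eta+\|u'\|_\infty)$, by the Berry–Esseen theorem. Hence it is at most $C\sqrt\eta$.

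Unconditionally, $\mathbb E\big||Pz'|^2-\operatorname{rank}P\big|=O(\sqrt D)$. This survives the bounded reweighting, and the addition of $z_1=(s-\Xi)/b_1$, which has bounded moments. This proves 2(a). Rosenthal's inequality gives 2(b).

For Assumption 3, let $\|\varrho\|_\infty\to0$ and $u\perp\varrho$. Then $\langle\varrho,b\rangle\to0$ and $\langle\varrho,u'\rangle\to0$. There are at most $C/\|\varrho\|_\infty$ coordinates where $|b_j|$ or $|u'_j|$ exceeds $\|\varrho\|_\infty^{1/2}$, and they carry a vanishing part of $|\varrho|^2$. Lyapunov's theorem applies to the remaining coordinates. So, unconditionally, $\langle\varrho,z'\rangle$ is asymptotically standard normal and independent of $(\Xi,\langle u',z'\rangle)$. As $s\to0$ the reweighting converges in $L^2$ to a fixed function of $\Xi$, so this persists under $\mathbb P_s$. Since $\varrho_1z_1\to0$, integrating over $|s|\le\delta$ gives Assumption 3.

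Under (3) with $r<1/2$, put $J=\lambda^{-1/\alpha}$. The squared entries of the residual are at most $j^{-1-2\alpha r}\min(1,j/J)^{2\alpha}\le J^{-1-2\alpha r}$, and their sum is of order $J^{-2\alpha r}$. So $\|\varrho_\lambda\|_\infty\to0$.

### 3. The quadratic kernel

The Mercer features are $z_{ij}=g_ig'_j$, with eigenvalues $(ij)^{-\alpha}$. Since $\#\{(i,j):ij\le H\}\sim H\log H$, we have $\omega_k\sim(\log k/k)^\alpha$. The unconditional moment bounds follow from Gaussian hypercontractivity.

*Assumption 1.* Let $\varphi$ be the standard normal density, $W=|bg'|$ and $e=bg'/W$. The rank condition gives $1/W\in L^2$, so $p(s)=\mathbb E[\varphi(s/W)/W]$ is continuous and positive. Under $\mathbb P_s$, the vector $g'$ has relative density $\varphi(s/W)/(Wp(s))$, which is bounded in $L^2$. Also $g=g_0+\zeta e$, where $g_0$ is an independent standard Gaussian sequence and $\zeta=s/W-\langle g_0,e\rangle$.

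Given $g'$, the variable $g^\top ug'$ is therefore Gaussian, with mean $(s/W)\langle e,ug'\rangle$ and variance $\Psi/W^2$, where

$$\Psi=|bg'|^2|ug'|^2-\langle bg',ug'\rangle^2.$$

Since $|a|^q\varphi(a)$ is bounded, Cauchy–Schwarz gives 1(b). With dominated convergence it also gives 1(a). For a unit $u\perp b$, Wick's formula gives

$$\mathbb E\Psi=|b|^2+2|ub^\top|^2-\operatorname{tr}\big((ub^\top)^2\big)-|b^\top u|^2\ge|b|^2-\|b\|_{\rm op}^2>0.$$

The Carbery–Wright inequality [27] for polynomials of degree four gives $\mathbb P(\Psi\le\eta\,\mathbb E\Psi)\le C\eta^{1/4}$. So under $\mathbb P_s$ the conditional variance is bounded away from zero in probability, uniformly in $s$ and $u$. This proves 1(c).

*Assumption 2.* Let $H=D/\log D$. The first $2D$ features lie in $\{ij\le3H\}$, and those of rank in $(D,2D]$ include $\{1.1H<ij\le1.9H\}$.

Expand $|Pz|^2-\operatorname{rank}P$ in the variables $g_ig_{i'}-\delta_{ii'}$ and $g'_jg'_{j'}-\delta_{jj'}$. The part involving both has variance at most $4D$. The part involving only $g$ has variance

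$$2\sum_{i,i'}\Big(\sum_jP_{ij,i'j}\Big)^2\le2\sum_i(3H/i)^2=O(H^2),$$

by Cauchy–Schwarz, since the rows of $P$ have norm at most one. The part involving only $g'$ is symmetric. The total variance is $o(D^2)$, so the $L^1$ deviation remains $o(D)$ after reweighting $g'$. On these coordinates the correction $\zeta e\otimes g'$ has squared norm at most $\zeta^2\sum_{j\le3H}g_j'^2$, whose $\mathbb E_s$-mean is $O(H)=o(D)$. This proves 2(a).

For 2(b), every pair with $ij\le3H$ has an index at most $\sqrt{3H}$. Sum over the other index and use chi-square tail bounds. Outside an event of probability $O(e^{-c\sqrt H})$, the squared norm of the block lies between $cH\Xi$ and $CH(\Xi+\Xi')$, where

$$\Xi=\sum_{i\le\sqrt{3H}}g_i^2/i$$

and $\Xi'$ is its analogue for $g'$. Since $\mathbb Ee^{\Xi/4}\le H^C$, we have $\Xi\le C_N\log H$ with probability at least $1-D^{-N-1}$. Chi-square bounds on the dyadic blocks beyond $H^{1/4}$ give $\Xi\ge c\log H$ outside an event of probability $O(e^{-cH^{1/4}})$. As $H\log H\sim D$, 2(b) follows.

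### 4. Other margin exponents

Reweighting by $|f^\star|^{\kappa-1}$ leaves every $\mathbb P_s$ unchanged and produces the exponent $\kappa$. The weight lies in $L^{1+c}(\nu)$ for some $c>0$. Hölder's inequality therefore preserves the unconditional moment bounds and 2(b).

On a band $|f^\star|\le\delta$, the new conditional law has density proportional to $|f^\star/\delta|^{\kappa-1}$ with respect to the old one. This density is bounded in $L^{1+c}$, uniformly in $\delta\le s_0$. Under the old law, $(|Pz|^2-\operatorname{rank}P)/D$ tends to zero in $L^1$ and has bounded moments, so it tends to zero in every $L^q$. Hence 2(a) is preserved. The same density is a uniformly integrable, almost everywhere continuous function of $f^\star/\delta$, so Assumption 3 is preserved as well. This proves Proposition 2. ∎
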